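# Ambient Diffusion Theory: Short Proofs of Contraction and Locality from a Spectral Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two theorems with which Wei et al. justify Ambient Diffusion Policy. For stationary Gaussian data, these theorems derive *contraction through noise* and *locality of the optimal denoiser* from a spectral power law. Contraction follows from one Taylor expansion of the logarithm, which also removes the assumption on the noise level and lowers the KL constant from $4$ to the optimal $1/2$. Locality follows from writing the Wiener filter as a signed average of triangles whose weights can be computed exactly. When the power law holds at all nonzero frequencies, as the original proof assumes, we obtain the original locality bound with a better constant. For larger cutoffs that bound can fail. Our argument gives a corrected bound for every cutoff, and recovers the original one at low noise for positive spectra.

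## 1 Introduction

Ambient Diffusion Policy [1] trains on suboptimal robot demonstrations only at high and low diffusion times. Wei et al. support each end of this schedule with a theorem about power-law Gaussians. At high noise, two distributions that share their low frequencies become close [1, Theorem 1]. For the low-noise end, they bound the effect of distant input coordinates on the optimal denoiser [1, Theorem 2].

Each original proof has one laborious step. The contraction proof establishes an inequality that holds only for a range of variance ratios, and then uses an assumption on the noise to put every ratio in that range. The locality proof estimates the discrete second differences of the Wiener filter from its slope and convexity. The estimate it reaches is not valid in general (Appendix B.2).

Both steps can be avoided. For contraction, we expand in the *variances* instead of their ratio, since noise bounds every variance from below. For locality, we use a first-order differential equation satisfied by the filter, which reduces the analysis of its shape to the area of two triangles. This paper contributes the following:

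- **Contraction.** A proof in two displays, with no auxiliary lemma and no condition on the noise level (Theorem 1, Appendix A.1).
- **Locality.** A three-step proof that uses no discrete differences, slope bounds, or regions of convexity, and treats all cutoffs together (Theorem 2, Appendix A.2).
- **Sharpness.** Examples showing that the numerical constants are optimal and that our qualifications about cutoffs cannot be dropped (Appendix B). The proofs do not depend on these examples.

## 2 Related Work

**Contraction Through Noise.** Ambient Diffusion Omni [2] exploits spectral decay and locality to learn from low-quality images. Wei et al. [1] formulated the two Gaussian theorems, and we know of no other proofs of them. Devroye, Mehrabian, and Reddad [3] determine the total variation distance between centered Gaussians up to constants. Their upper bound also uses a logarithmic inequality with a restricted range, together with a case distinction. We keep the first and last steps of [1], namely the Gaussian KL formula and an integral comparison. The Taylor bound between them is the scalar form of the standard smoothness estimate for $-\ln\det$.

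**Locality of Denoisers.** Lukoianov et al. [4] attribute the locality of diffusion models to the statistics of the data. For circulant Gaussians, Dodson et al. [5, Appendix D] bound the sensitivity at distance $m$ by a spectrum-dependent constant times $1/m$. As in [1, 5], we work with the convolution kernel of the denoiser. As in [1], we sum a pointwise bound over its tail. We obtain that pointwise bound differently.

**Averages of Triangles.** Expanding a convex or quasi-convex multiplier in triangles, whose transforms are nonnegative Fejér kernels, is a classical idea of Young [6], Kolmogorov [7], and Pólya [8]; see also [9, Section 2]. It is an integrated form of summing by parts twice. Our contribution is to apply it here, where the total absolute weight has a closed form and positivity absorbs the unconstrained zero frequency at no cost.

## 3 Background

### 3.1 Stationary Gaussians

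Coordinates of $\mathbb R^N$ are indexed modulo $N$. Frequencies $f$ and lags $m$ range over the integers in $(-N/2,N/2]$, and $n:=\lfloor N/2\rfloor$. As in [1], a Gaussian $\mathcal N(0,\Sigma)$ is *stationary* if $\Sigma$ is circulant. The Fourier basis then diagonalizes $\Sigma$, and the eigenvalues $S(f)=S(|f|)\ge0$ form its *power spectrum*.

The noisy sample is $X_t=X_0+\sigma_tZ$, where $\sigma_t>0$ and $Z\sim\mathcal N(0,I)$ is independent of $X_0$. Its power spectrum is $S+\sigma_t^2$.

### 3.2 The Optimal Denoiser

Gaussian conditioning gives $h_t^\star(x):=\mathbb E[X_0\mid X_t=x]=\Sigma(\Sigma+\sigma_t^2I)^{-1}x$. This matrix is circulant, so $(h_t^\star(x))_i=\sum_m k(m)x_{i-m}$, where

$$
k(m)=\frac1N\sum_f W(f)\cos\frac{2\pi fm}{N},\qquad W(f)=\frac{S(f)}{S(f)+\sigma_t^2}\in[0,1]. \tag{1}
$$

The multiplier $W$ is the *Wiener filter*. For an integer $1\le L\le n$, let $M_i$ erase the coordinates at circular distance more than $L$ from $i$. Then

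$$
\big|(h_t^\star(x))_i-(h_t^\star(M_ix))_i\big|\le\|x\|_\infty\sum_{|m|>L}|k(m)|, \tag{2}
$$

with equality when $x_{i-m}=\operatorname{sign}k(m)$.

## 4 Theoretical Foundations

We state both theorems here and prove them in Appendix A. The following definition is that of [1].

**Definition 1 (Spectral Power Law).** A spectrum $S$ follows a power law with constant $C>0$, exponent $\alpha>1$, and cutoff $f_0\ge1$ if $S(f)=C|f|^{-\alpha}$ whenever $|f|\ge f_0$. Its remaining values are arbitrary nonnegative numbers.

### 4.1 Contraction at Every Noise Level

**Theorem 1 (A power-law tail implies contraction).** *Let $p_0,q_0$ be centered stationary Gaussians on $\mathbb R^N$ with spectra $S_p,S_q$, and let $p_t,q_t$ be their noisy versions. Suppose that for some integer frequency $f^\star\ge1$, some $\alpha>\frac12$, and some $C>0$:*

1. **(Low frequencies.)** $S_p(f)=S_q(f)$ *for* $|f|\le f^\star$.
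2. **(High frequencies.)** $\max(S_p(f),S_q(f))\le C|f|^{-\alpha}$ *for* $|f|>f^\star$.

*Set $R:=\dfrac{C^2}{(2\alpha-1)\,\sigma_t^4\,(f^\star)^{2\alpha-1}}$. Then, for every $\sigma_t>0$,*

$$
\boxed{\ \mathrm d_{\mathrm{KL}}(p_t\|q_t)\le\tfrac12R\ }\qquad
\boxed{\ \mathrm d_{\mathrm{TV}}(p_t,q_t)\le\tfrac12\sqrt R\ }.
$$

This contains [1, Theorem 1], which gives the bounds $4R$ and $\sqrt{2R}$ under the further assumption $\sigma_t^2\ge C(f^\star)^{-\alpha}$. That the frequency $f^\star$ is an integer is implicit in the integral comparison of [1]. Appendix B.1 treats non-integer values.

### 4.2 Locality for Every Cutoff

Let $w$ be the Wiener filter of an exact power law, and let $\eta_t$ measure the deviation from it at nonzero frequencies:

$$
w(r):=\frac{1}{1+\sigma_t^2r^\alpha/C}\quad(r\ge0),\qquad
\eta_t:=\sum_{0<|f|<f_0}\big|W(f)-w(|f|)\big|\le2(\lceil f_0\rceil-1). \tag{3}
$$

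**Theorem 2 (A power law implies locality).** *Let $X_0$ be a centered stationary Gaussian on $\mathbb R^N$ whose spectrum satisfies Definition 1. For every $\sigma_t>0$, $x\in\mathbb R^N$, coordinate $i$, and mask size $1\le L\le n$,*

$$
\boxed{\ \big|(h_t^\star(x))_i-(h_t^\star(M_ix))_i\big|\le\Big(\frac{\alpha+\alpha^{-1}}2+\eta_t\Big)\frac{N\|x\|_\infty}{8L}\ }.
$$

*In particular, the error is at most $\alpha N\|x\|_\infty/(8L)$ in each of the following cases:*

1. **(Cutoff one.)** $f_0=1$, *with $S(0)$ and $\sigma_t$ arbitrary.*
2. **(Low noise.)** $f_0$ *is arbitrary, $S(f)>0$ for $0<|f|<f_0$, and*
$$\sigma_t^2\sum_{0<|f|<f_0}\Big|\frac1{S(f)}-\frac{|f|^\alpha}{C}\Big|\le\frac{\alpha-\alpha^{-1}}2 .$$

The bound $\alpha N\|x\|_\infty/(8L)$ is the conclusion of [1, Theorem 2]. That statement does not specify the cutoff, but its proof uses the power law for all $f\ge1$, which is Case 1. The surrounding text describes it as a low-noise result, and Case 2 confirms this for every cutoff and every positive spectrum. Read as a claim about all cutoffs and all noise levels at once, the statement is false, even with $\alpha/8$ replaced by any other function of $\alpha$ (Appendix B.2).

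## 5 Limitations and Future Work

Our results, like those of [1], concern only stationary Gaussians. The locality bound also inherits a weakness of the original: since $L\le N/2$, it never falls below $\|x\|_\infty/4$. The first example in Appendix B.2 shows that an error of constant order does occur under these hypotheses. A bound that vanishes with the noise therefore needs further assumptions at low frequencies.

## 6 Conclusion

The two theorems behind Ambient Diffusion Policy rest on two elementary facts. Noise keeps every variance away from zero, where the logarithm has its large curvature. A power-law Wiener filter is a signed average of triangles with total absolute weight $(\alpha+\alpha^{-1})/2$ at every noise level. Using these facts directly shortens both proofs and improves both bounds.

## Appendix A. Proofs of the Theorems

**Preliminaries.** We use two textbook facts, both recalled in [3, Section 2]. For positive definite $N\times N$ matrices $U,V$,

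$$
\mathrm d_{\mathrm{KL}}\big(\mathcal N(0,U)\,\|\,\mathcal N(0,V)\big)=\tfrac12\big(\operatorname{tr}(V^{-1}U)-N-\ln\det(V^{-1}U)\big). \tag{4}
$$

Pinsker's inequality states that $\mathrm d_{\mathrm{TV}}(P,Q):=\sup_E|P(E)-Q(E)|\le\sqrt{\mathrm d_{\mathrm{KL}}(P\|Q)/2}$.

### A.1 A power-law tail implies contraction

*Proof of Theorem 1.* In the Fourier basis, the covariances of $p_t$ and $q_t$ are diagonal with entries $a_f=S_p(f)+\sigma_t^2$ and $b_f=S_q(f)+\sigma_t^2$. By (4) and Taylor's theorem for $\ln$ at $b_f$,

$$
\mathrm d_{\mathrm{KL}}(p_t\|q_t)=\frac12\sum_f\Big(\ln b_f+\frac{a_f-b_f}{b_f}-\ln a_f\Big)=\sum_f\frac{(S_p(f)-S_q(f))^2}{4\xi_f^2}, \tag{5}
$$

where $\xi_f$ lies between $a_f$ and $b_f$, so that $\xi_f\ge\sigma_t^2$. The numerator vanishes for $|f|\le f^\star$. Otherwise it is at most $C^2|f|^{-2\alpha}$, because both spectra lie in $[0,C|f|^{-\alpha}]$. Hence

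$$
\mathrm d_{\mathrm{KL}}(p_t\|q_t)\le\frac{C^2}{2\sigma_t^4}\sum_{f=f^\star+1}^{\infty}f^{-2\alpha}\le\frac{C^2}{2\sigma_t^4}\int_{f^\star}^\infty r^{-2\alpha}\,\mathrm dr=\frac R2 .
$$

Pinsker's inequality gives the second bound. ∎

### A.2 A power law implies locality

*Proof of Theorem 2.* Put $A=(\alpha+\alpha^{-1})/2$ and $g(v)=\max(1,v^{-2})$. In the first two steps, fix a lag $1\le m\le n$ and write $\theta=2\pi m/N$ and $B=g(4m/N)\ge1$.

**Step 1: One triangle.** We claim that

$$
0\le\Phi(r):=\sum_f(r-|f|)_+\cos f\theta\le Br\qquad\text{for all }r\ge0. \tag{6}
$$

The function $\Phi$ is affine between consecutive integers. It is constant for $r\ge n$, since $\sum_f\cos f\theta=0$. So it suffices to check $r=0,1,\dots,n$, where

$$
\Phi(r)=\Big|\sum_{j=0}^{r-1}e^{\mathrm ij\theta}\Big|^2=\frac{\sin^2(r\theta/2)}{\sin^2(\theta/2)}\ge0 .
$$

For $r=0,1$ this equals $r$. For $r\ge2$ it is at most $1/\sin^2(\theta/2)\le2B\le Br$. Here we applied, at $v=4m/N$, the inequality $\sin(\pi v/4)\ge\min(v,1)/\sqrt2$. It holds on $[0,2]$ because the left side is concave and increasing there.

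**Step 2: Averaging the triangles.** The function $w$ in (3) decreases from $1$ to $0$ and satisfies $rw'=-\alpha w(1-w)$. Differentiating gives $rw''=-(1+\alpha-2\alpha w)\,w'$. The substitution $y=w(r)$ therefore yields

$$
\int_0^\infty rw''\,\mathrm dr=\int_0^1(1+\alpha-2\alpha y)\,\mathrm dy=1, \tag{7}
$$

$$
\int_0^\infty r|w''|\,\mathrm dr=\int_0^1|1+\alpha-2\alpha y|\,\mathrm dy=\frac{(\alpha+1)^2+(\alpha-1)^2}{4\alpha}=A. \tag{8}
$$

Since $w$ and $rw'$ vanish at infinity, integration by parts gives $w(s)=\int_0^\infty(r-s)_+w''(r)\,\mathrm dr$ for $s>0$. For $s=0$ this identity is (7). Thus $\sum_fw(|f|)\cos f\theta=\int_0^\infty\Phi\,w''\,\mathrm dr$. With $\beta=w(0)-W(0)\in[0,1]$, equations (1) and (7) now give

$$
Nk(m)=\int_0^\infty\big(\Phi(r)-\beta r\big)\,w''(r)\,\mathrm dr+\sum_{0<|f|<f_0}\big(W(f)-w(|f|)\big)\cos f\theta .
$$

Both $\Phi(r)$ and $\beta r$ lie in $[0,Br]$, so they differ by at most $Br$. By (8),

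$$
N|k(m)|\le AB+\eta_t\le(A+\eta_t)\,g(4m/N). \tag{9}
$$

**Step 3: Summing the tail.** Let $u=4L/N\le2$. The integral $\int_u^2g$ equals $1/u$ if $u\le1$, and equals $2-u\le1/u$ otherwise. As $k$ is even and $g$ is nonincreasing, (9) gives

$$
\sum_{|m|>L}|k(m)|\le\frac{2(A+\eta_t)}N\sum_{m=L+1}^ng(4m/N)\le\frac{A+\eta_t}2\int_u^2g(v)\,\mathrm dv\le(A+\eta_t)\frac N{8L}.
$$

Together with (2), this is the boxed bound.

In Case 1, $\eta_t=0$. In Case 2, $\eta_t\le(\alpha-\alpha^{-1})/2$, because $z\mapsto1/(1+z)$ is $1$-Lipschitz on $[0,\infty)$. In both cases $A+\eta_t\le\alpha$. ∎

## Appendix B. Sharpness and the Role of the Cutoffs

### B.1 Contraction

**The KL constant is optimal.** Above $f^\star$, take $S_p(f)=C|f|^{-\alpha}$ and $S_q(f)=0$. By (5), $\sigma_t^4\,\mathrm d_{\mathrm{KL}}\to\frac{C^2}4\sum_{|f|>f^\star}|f|^{-2\alpha}$ as $\sigma_t\to\infty$. Letting $N\to\infty$ and then $f^\star\to\infty$ gives $\mathrm d_{\mathrm{KL}}/R\to\frac12$.

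**Non-integer $f^\star$.** For real $f^\star\ge1$, bound the first term of the tail sum separately by $(f^\star)^{-2\alpha}$. The same proof gives

$$\mathrm d_{\mathrm{KL}}(p_t\|q_t)\le\frac R2\Big(1+\frac{2\alpha-1}{f^\star}\Big).$$

This implies both bounds of [1] whenever $2\alpha-1\le7f^\star$, and in particular whenever $\alpha\le4$.

Some restriction is necessary. Take $N=5$, $\alpha=9$, $C=1$, and spectra that agree except for $S_p(\pm2)=2^{-9}$ and $S_q(\pm2)=0$. Then $\sigma_t^4\,\mathrm d_{\mathrm{KL}}\to2^{-19}$ as $\sigma_t\to\infty$, whereas $4\sigma_t^4R\to\frac{16}{17}\,2^{-19}$ as $f^\star\uparrow2$.

### B.2 Locality

**The factor $1/8$ is optimal.** Take $f_0=1$, $S(0)=0$, $N=4L$, and $x=(1,\dots,1)$. As $\sigma_t\to0$, the filter tends to the indicator of $\{f\ne0\}$, so $k(m)\to-1/N$ for $m\ne0$. The error tends to $(2L-1)/(4L)$, while Theorem 2 bounds it by $(\alpha+\alpha^{-1})/4$. Both approach $\frac12$ as $L\to\infty$ and $\alpha\downarrow1$.

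In this example, $\sum_f|W(f+1)-2W(f)+W(f-1)|\to4$. The proof in [1, Appendix A.2] bounds this sum by $\alpha$, so that step fails for $\alpha<4$. Theorem 2 shows that its conclusion is nevertheless correct for $f_0=1$.

**The original bound can fail at cutoff two.** Take $N=8$, $L=2$, $\alpha=1.1$, $C=1$, $f_0=2$, $S(0)=1$, $S(\pm1)=0$, and $x=(1,\dots,1)$. As $\sigma_t\to0$, we have $k(m)\to-\frac14\cos(\pi m/4)$ for $m\ne0$. The erased lags are $\pm3$ and $4$, so the error tends to

$$\frac{1+\sqrt2}4>0.6>0.55=\frac{\alpha N}{8L}.$$

For a fixed small $\sigma_t$, the violation persists when $S(\pm1)$ is positive and small enough.

**No constant works for all cutoffs.** Fix $\alpha$, $C$, and $\sigma_t$, and let $N=4L+1$. Consider

$$W_1(f)=\tfrac12+\tfrac14\cos(2\pi f^2/N),\qquad W_2(f)=\tfrac12+\tfrac14\sin(2\pi f^2/N).$$

Each is the Wiener filter of the positive spectrum $\sigma_t^2W_j/(1-W_j)$. For odd $N$, the Gauss sum $\sum_fe^{2\pi\mathrm i(f^2+fm)/N}$ has modulus $\sqrt N$. The two kernels therefore satisfy $|k_1(m)+\mathrm ik_2(m)|=1/(4\sqrt N)$ for $m\ne0$. There are $2L$ erased lags, so one of the kernels has tail sum at least $L/(4\sqrt N)$.

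Now reset its spectrum at $\pm n$ to $Cn^{-\alpha}$, so that Definition 1 holds with $f_0=n$. By (1), this changes the tail sum by at most $2$. By the equality case of (2), the error for a suitable $x$ with $\|x\|_\infty=1$ tends to infinity with $L$, while $N/L\le5$. A bound of the form $c(\alpha)N\|x\|_\infty/L$ is thus impossible without some control below the cutoff, such as the term $\eta_t$.
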